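\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}

\def\TX{\textsf{TX}}
\def\Sell{\texttt{Sell}}
\def\Trade{\texttt{Trade}}
\def\GSR{\texttt{GSR}}
\def\TGSR{\texttt{TGSR}}
\def\RGSR{\texttt{RGSR}}
\def\AP{\texttt{AP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pend}{\Phi_{\mathrm{end}}}
\newcommand{\slip}{\operatorname{slip}}

\title{When Does MEV Make Everyone Happy\\ with More Than Two Tokens?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the greedy sequencing rule of Ferreira and Parkes, a miner can extract the maximal value (MEV) from a two-token pool while giving every user the outcome of trading alone (Li \textit{et al.}, 2023). We ask whether any sequencing rule achieves this with three or more tokens. As in that result, users submit market orders, there is no trading fee, and the pool opens at the external prices.

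For swaps between two tokens of a pool, we give an efficiently computable and verifiable rule that extends the greedy rule. In LMSR pools with any number of tokens, \emph{every} optimal strategy of the miner executes all users at exactly their standalone output. In weighted product (Balancer) pools the same holds up to a factor $1-O(\sigma^2)$, where $\sigma$ is the value of the user's own swap relative to the smallest reserve and the constant depends only on the weights. Some assumption on the pool is necessary: for every $\Lambda$ there is a three-token pool in which, under every rule, some swap lets the miner earn $\Lambda$ times its standalone slippage.

For basket orders we prove a dichotomy. In a smooth, strictly curved pool with at least three tokens, a rule under which MEV makes everyone happy exists at every initial state if and only if price impact is linear.
\end{abstract}

\section{Introduction}

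Most decentralized exchanges are constant function market makers (CFMMs), in which the price of a trade depends on the trades executed before it. The miner who builds a block can therefore profit by inserting, dropping and reordering transactions. This profit is called Maximal Extractable Value (MEV)~\cite{daian}, and the sandwich attack~\cite{zhou} is its standard example.

Ferreira and Parkes~\cite{fp} proposed to restrain the miner by a verifiable sequencing rule. Their greedy sequencing rule ($\GSR$), designed for pools with two tokens, requires each trade to move the price towards its opening value whenever such a trade is available. Li, Zhang, Li, Chen, Chen and Deng~\cite{li} then computed the miner's best response. Without trading fees, it is optimal to execute each user at the opening state and immediately undo the trade. Every user is included and does as well as if alone in the block. In their words, MEV makes everyone happy.

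Is this an accident of having two tokens? A third token defeats the obvious extension of the rule. Suppose a user sells token $1$ for token $2$. The miner front-runs the user, and then unwinds by selling $2$ for $3$ and $3$ for $1$. Each pair is traded in one direction only, so applying $\GSR$ pair by pair does not forbid this sandwich. The argument behind $\GSR$ also fails. With two tokens, if all remaining trades face a bad price, then they all have the same direction and none can back-run another. With three tokens, after a swap $1\to2$ the swaps $1\to3$ and $3\to2$ both face a bad price, yet each improves the price of the other.

\subsection{Our Contributions}

We keep the setting of the positive result of~\cite{li}: market orders, no trading fee, a pool that opens at the external prices, and a miner with unlimited capital and block space. We call a sequencing rule \emph{happy} if an optimal strategy always exists and every optimal strategy executes all users at least as well as if they were alone.

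We first reduce the existence of a happy rule to a question about orderings (Theorem~\ref{thm:criterion}). One must be able to order any set of transactions so that the total shortfall from the standalone outcomes is zero, or smaller than the arbitrage left in the pool at the end. We then study two kinds of transactions.

\vspace{1.5mm}
\noindent\textbf{Swaps.} For pools with an additively separable invariant we introduce a \emph{token-wise greedy sequencing rule}, which contains $\GSR$ as its two-token case.
\begin{itemize}
\item In exponential pools, which include the logarithmic market scoring rule (LMSR)~\cite{hanson}, the rule is happy for any number of tokens (Theorem~\ref{thm:exp}).
\item In power pools, which include Balancer's weighted product pools~\cite{balancer} and two-hop swaps across constant product pools with a common hub token, every optimal strategy executes all users and gives each a $1-O(\sigma^2)$ fraction of the standalone output (Theorem~\ref{thm:power}). Here $\sigma$ is the value of the user's own swap divided by that of the smallest reserve. The constant depends on the pool, but not on the other users or on the miner. In a Balancer pool with three equal weights, a swap worth $0.1\%$ of one reserve receives more than $99.9995\%$ of its standalone output.
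\item The two-token theorem needs only convexity of the trading curve. With three tokens, convexity does not suffice even for a constant-factor bound on MEV (Theorem~\ref{thm:nonsep}).
\end{itemize}

\noindent\textbf{Basket orders.} For orders that trade several tokens at once we introduce a \emph{restarting greedy sequencing rule}. In every smooth, strictly curved pool it limits the miner's profit to the slippage of the users' own orders, and it is happy when price impact is linear (Theorem~\ref{thm:restart}). With three or more tokens, every other such pool has an initial state at which no rule is happy (Theorem~\ref{thm:dichotomy}).

We do not decide whether the $O(\sigma^2)$ loss in Balancer pools can be removed. Section~\ref{sec:discussion} discusses this and other open problems.

\subsection{Related Work}

\subsubsection{Sequencing Rules}
The closest works are~\cite{fp} and~\cite{li}. Ferreira and Parkes prove that under $\GSR$ each transaction either gets its standalone price or brings the miner no gain. Their proof uses a duality special to two tokens and leaves larger pools open. What we extend is the incentive statement of~\cite{li}, rather than this per-transaction guarantee. Our potential $\Phi$, the arbitragable profit and the strategy of undoing each user's trade come from~\cite{li}. In our impossibility proofs, the owners of the transactions are chosen after the rule has ordered them, a device from~\cite{fp}. McLaughlin \textit{et al.}~\cite{clvr} order trades in a two-token pool to reduce volatility, and compare with a variant of $\GSR$ that takes small trades first. We know of no earlier sequencing rule with a standalone-output guarantee for three or more tokens.

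Two ideas come from outside this literature. The invariant on subsets in Lemma~\ref{lem:drift} is modeled on the analysis of the greedy algorithm for the carpool problem~\cite{fagin,ajtai}. Picking a vector that has nonpositive inner product with the current partial sum, as our basket rule does before its first restart, is a folklore step in rearranging vector sums.

\subsubsection{MEV Mitigation}
Another approach replaces sequential execution by batch clearing~\cite{canidio,ramseyer}. For two assets, Chan, Wu and Shi~\cite{cws} design a batch mechanism without risk-free arbitrage, Li, Shi and Zhang~\cite{trilemma} identify limits of incentive compatibility, and Shi \textit{et al.}~\cite{otter} obtain truthfulness from censorship resilience and surplus redistribution. These designs change the exchange. We leave the exchange as it is and allow the miner to censor.

\section{Preliminaries}

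We write $t_+=\max\{t,0\}$. In statements about running time, evaluating or comparing outputs, prices and explicit formulas counts as one step.

\subsection{Constant Function Market Makers}
A pool with $k$ tokens has an invariant $F$, defined on an open convex subset of $\R^k$, which is concave and differentiable with positive partial derivatives. Given the initial reserves $x^0$, the \emph{states} are the vectors $x$ with $F(x)=F(x^0)$. Every token has an external price, fixed during the block.

\begin{axiom}
The vector of external prices is proportional to $\nabla F(x^0)$.
\end{axiom}

A rule can thus read the prices from $x^0$ and needs no oracle. We choose the unit of each token so that its price is $1$, and put
\[\Phi(x)\coloneqq\sum_{i=1}^k (x_i-x_i^0).\]
This is the profit from trading the pool from $x$ back to $x^0$. By concavity, $\Phi\ge0$ at every state.

\begin{axiom}
$\Phi(x)>0$ at every state $x\ne x^0$.
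\end{axiom}

\subsection{Execution of Transactions}
We consider two models. In each, the users and the miner submit transactions of the same kind.
\begin{itemize}
\item A \emph{swap} $\Sell(i\to j,q)$, with $i\ne j$ and $q>0$, adds $q$ to $x_i$ and withdraws the amount of token $j$ that restores the invariant. That amount is its \emph{output}. We say that the swap \emph{sells} $i$ and \emph{buys} $j$. For $k=2$ these are the transactions of~\cite{li}.
\item A \emph{basket order} $\Trade(v)$, with $0\neq v\in\R^{k-1}$, adds $v$ to the first $k-1$ reserves and settles in token $k$. For $k=2$ these are the market orders of~\cite{fp}.
\end{itemize}
A transaction is \emph{executable} at $x$ if it leads to a state $x'$. Its \emph{cost} there is $\Phi(x')-\Phi(x)$, the value its owner pays minus the value received. The \emph{arbitragable profit} $\AP(\TX)>0$ is the cost of $\TX$ at $x^0$. A transaction does at least as well as it would alone exactly when its cost is at most $\AP(\TX)$. Users' transactions are assumed to be executable at $x^0$. If a transaction is not, we set $\AP(\TX)=\infty$.

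\subsection{Sequencing Rules}
A \emph{block} is a finite sequence of transactions that can be executed in turn from $x^0$. We write $\Pend$ for the value of $\Phi$ at its final state. Sets of transactions are finite and may contain repetitions. A set is \emph{admissible} if all its orderings are blocks.

\begin{definition}[Sequencing rule, following \cite{fp}]\label{def:rule}
A sequencing rule assigns to $x^0$ and each set of transactions a collection of \emph{valid} orderings, each of which is a block. It does not see who owns the transactions. Every admissible set must have a valid ordering.
\end{definition}

The last requirement is the source of the difficulty. A miner must be able to include any given transactions without trading itself, so a rule cannot simply forbid bad executions.

For $k=2$, the rule $\GSR$ lets a transaction sell token $i$ only if $x_i\le x_i^0$ or all later transactions also sell token $i$.

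\section{Miner's Strategy Space}

\begin{definition}[Strategy space, \cite{li}]
Given the users' transactions $\{\TX^t\}_{t\in[n]}$, the miner selects some of them, adds any finite set of its own, and executes the result in a valid ordering. Its profit $U$ is minus the total cost of its own transactions.
\end{definition}

The costs in a block add up to $\Pend$. Hence
\begin{equation}\label{eq:profit}
U=(\text{total cost of the executed users' transactions})-\Pend .
\end{equation}

\begin{definition}[Happy rule]
A strategy \emph{satisfies the users} if it executes every $\TX^t$ at cost at most $\AP(\TX^t)$. A sequencing rule is \emph{happy} at $x^0$ if, for every set of users' transactions, an optimal strategy exists and every optimal strategy satisfies the users.
\end{definition}

By \eqref{eq:profit}, a strategy that satisfies the users earns at most $M\coloneqq\sum_t\AP(\TX^t)$.

\subsection{Covered Blocks}

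\begin{definition}[Covered block]
An \emph{allowance} is a function $\tau$ on transactions with $\tau\ge\AP$. The \emph{shortfall} of a block is
\[D\coloneqq\sum_{\TX}\bigl(\text{cost of }\TX-\tau(\TX)\bigr)_+,\]
summed over all its transactions, whoever owns them. The block is \emph{covered} if $D=0$ or $D<\Pend$. Unless stated otherwise, $\tau=\AP$.
\end{definition}

\begin{lemma}\label{lem:account}
If the miner's block is covered for the allowance $\tau$, then $U\le\sum_{t\in[n]}\tau(\TX^t)$. Equality implies that every $\TX^t$ is executed at cost exactly $\tau(\TX^t)$.
\end{lemma}
\begin{proof}
Let $I\subseteq[n]$ index the executed users. By \eqref{eq:profit},
\[U\le\sum_{t\in I}\tau(\TX^t)+D-\Pend\le\sum_{t\in[n]}\tau(\TX^t).\]
Since $\tau>0$, equality forces $I=[n]$ and $D=\Pend$. As the block is covered, $D=\Pend=0$. So no cost exceeds its allowance, and by \eqref{eq:profit} no user's cost is below it.
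\end{proof}

\begin{theorem}\label{thm:criterion}
In either model, a happy rule at $x^0$ exists if and only if every admissible set of transactions has a covered ordering.
\end{theorem}
\begin{proof}
If the condition holds, declare exactly the covered blocks valid. The miner can execute each user at $x^0$ and follow it by the transaction that returns the pool to $x^0$, which has negative cost. This block has $D=0$ and earns $M$. By Lemma~\ref{lem:account} it is optimal, and every optimal strategy satisfies the users.

Conversely, suppose an admissible set has no covered ordering, and fix any rule. A valid ordering of this set has $D>0$ and $D\ge\Pend$. Let the users own the transactions whose cost in this ordering exceeds their arbitragable profit, and let the miner create the others. This strategy does not satisfy the users, and by \eqref{eq:profit} it earns $M+D-\Pend\ge M$. If some optimal strategy satisfied the users, this one would be optimal too. So the rule is not happy.
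\end{proof}

\section{Swaps under the Token-wise Greedy Sequencing Rule}

A pool is \emph{separable} if its states are the solutions of $\sum_i\psi_i(x_i)=0$, where each $\psi_i$ is a differentiable, strictly increasing and strictly concave function on $(0,\infty)$ or on $\R$ that tends to $-\infty$ at the left end of its domain. We require the reserves to be bounded below over all states, and we normalize $\psi_i(x_i^0)=0$ and $\psi_i'(x_i^0)=1$.

In a separable pool every swap is executable at every state. The output $o$ of $\Sell(i\to j,q)$ at $x$ solves
\begin{equation}\label{eq:swap}
\psi_i(x_i+q)-\psi_i(x_i)=\delta=\psi_j(x_j)-\psi_j(x_j-o),
\end{equation}
and its cost is $q-o$. We write $h(q)=h_{ij}(q)$ for the \emph{standalone output}, that is, the output at $x^0$. We study two families, with parameters $w_i>0$.
\begin{itemize}
\item \emph{Exponential pools} have $\psi_i(x)=w_i\bigl(1-e^{-(x-x_i^0)/w_i}\bigr)$. The LMSR invariant $\sum_ie^{-x_i/b}=\text{const}$ takes this form, at any initial state, after our choice of units.
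\item \emph{Power pools} with exponent $\alpha\ge1$ have $x_i^0=w_i$ and $\psi_i'(x)=(x/w_i)^{-\alpha}$. For $\alpha=1$ this is the weighted product pool $\prod_ix_i^{w_i}=\text{const}$. For $\alpha=2$ we get $\psi_i(x)=w_i-w_i^2/x$, and \eqref{eq:swap} describes a two-hop swap through two constant product pools, with $\delta$ units of a hub token passing between them.
\end{itemize}

A \emph{floor} $g$ assigns to each swap $\TX$ of size $q$ a number $g(\TX)\in(0,h(q)]$.

\begin{definition}[Token-wise greedy sequencing rule]
A block satisfies $\TGSR_g$ if it can be cut into a prefix and a suffix, either possibly empty, such that every swap in the prefix receives at least its floor, and every swap $\Sell(i\to j,q)$ in the suffix is executed at a state $x$ where
\begin{enumerate}
\item[(S)] $x_i\le x_i^0$, or no later swap buys token $i$; and
\item[(B)] $x_j\ge x_j^0$, or no later swap sells token $j$.
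\end{enumerate}
\end{definition}

This can be verified in polynomial time by simulating the block and trying each cut. For $k=2$ and $g=h$ it is $\GSR$. For $k\ge3$, conditions (S) and (B) can block all remaining swaps, so it is not clear that a valid ordering exists. We first solve the miner's problem for an arbitrary floor, and then find floors for which $\TGSR_g$ is a sequencing rule.

\subsection{Optimal Profits}

\begin{lemma}\label{lem:covered}
In a separable pool, a swap $\Sell(i\to j,q)$ executed with $x_i\le x_i^0$ and $x_j\ge x_j^0$ receives at least $h(q)$. Moreover, every block satisfying $\TGSR_g$ is covered for the allowance $\tau(\TX)=q-g(\TX)$.
\end{lemma}
\begin{proof}
Let $\phi_i(x)=x-x_i^0-\psi_i(x)$. This function is nonnegative and increases as $x$ moves away from $x_i^0$, and $\Phi(x)=\sum_i\phi_i(x_i)$ at every state.

Consider a swap as in \eqref{eq:swap}. Put $\delta^0=\psi_i(x_i^0+q)<q$, and define $\beta$ on $[0,\infty)$ by $\psi_j(x_j^0-\beta(t))=-t$. Since $\psi_j'>1$ to the left of $x_j^0$, the function $\beta$ is increasing and $1$-Lipschitz, and $\beta(t)<t$ for $t>0$. As $h(q)=\beta(\delta^0)$,
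\begin{equation}\label{eq:legs}
(h(q)-o)_+\le(\delta^0-\delta)_++(\beta(\delta)-o)_+ .
\end{equation}
We charge the first term to the swap's leg in token $i$ and the second to its leg in token $j$. Call the first leg \emph{outward} if $x_i>x_i^0$, and the second \emph{outward} if $x_j<x_j^0$.

If $x_i\le x_i^0$, concavity gives $\delta\ge\delta^0$. If $x_j\ge x_j^0$, concavity gives $o\ge\beta(\delta)$. So only outward legs are charged, which proves the first claim. If the first leg is outward, then $\delta<q$ and
\[(\delta^0-\delta)_+<q-\delta=\phi_i(x_i+q)-\phi_i(x_i).\]
If the second leg is outward, then $o<\delta$ and
\[(\beta(\delta)-o)_+<\delta-o=\phi_j(x_j-o)-\phi_j(x_j).\]
Thus an outward leg in token $a$ is charged strictly less than the increase it causes in $\phi_a$.

Now take a block satisfying $\TGSR_g$. A swap contributes $(g-o)_+$ to $D$. This is zero in the prefix and is bounded by \eqref{eq:legs} in the suffix. If the suffix has no outward leg, then $D=0$. Otherwise, consider a token $a$ with an outward leg in the suffix. By (S) and (B), from the first such leg onwards $x_a$ only moves away from $x_a^0$. So the increases of $\phi_a$ on these legs add up to at most the final value of $\phi_a$. Summing over tokens gives $D<\Pend$.
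\end{proof}

\begin{theorem}\label{thm:optimal}
Fix a separable pool and a floor $g$, and let the users' swaps $\TX^t$ have sizes $q_t$. A miner restricted to blocks satisfying $\TGSR_g$ has optimal profit $\sum_t(q_t-g(\TX^t))$. Every optimal strategy executes all users' swaps and gives each exactly its floor.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:account} and~\ref{lem:covered}, it suffices to attain this profit. Let $\TX=\Sell(i\to j,q)$ be a user's swap. The function $r\mapsto h(r+q)-h(r)$ is continuous, equals $h(q)$ at $r=0$, and tends to $0$ because $h$ is increasing and bounded. So it equals $g(\TX)$ for some $r\ge0$. Starting at $x^0$, the miner executes $\Sell(i\to j,r)$ (omitted if $r=0$), then $\TX$, and then $\Sell(j\to i,h(r+q))$.

The first swap receives its standalone output and the second receives its floor. The third restores $x^0$, so it has negative cost and receives more than its standalone output. Doing this for each user gives a block that satisfies $\TGSR_g$ with an empty suffix. By \eqref{eq:profit}, it earns the stated profit.
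\end{proof}

\subsection{Polynomial Time Algorithm for Exponential Pools}

The \emph{graph} of a set of swaps has the tokens as vertices and one arc $i\to j$ for each $\Sell(i\to j,q)$. Only cycles in this graph can obstruct (S) and (B).

\begin{lemma}\label{lem:acyclic}
A set of swaps whose graph has no directed cycle can be ordered in polynomial time, starting from any state, so that (S) and (B) always hold.
\end{lemma}
\begin{proof}
It suffices to find a swap that may go first. Take any arc $i\to j$. If it violates (S), then $x_i>x_i^0$ and some arc enters $i$. That arc satisfies (B), because it buys token $i$. Move to it and repeat. This walk follows arcs backwards, so it stops within $k$ steps, at an arc satisfying both conditions.

If instead $i\to j$ violates (B), then $x_j<x_j^0$ and some arc leaves $j$. That arc satisfies (S), and we walk forwards in the same way.
\end{proof}

\begin{theorem}\label{thm:exp}
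In an exponential pool with any number of tokens, $\TGSR_h$ is an efficiently computable and verifiable sequencing rule for swaps, and it is happy. The miner's optimal profit is $M$, and in every optimal strategy each user receives exactly the standalone output.
\end{theorem}
\begin{proof}
Let $\pi_i=\psi_i'(x_i)$. Equation \eqref{eq:swap} reads $\pi_iw_i(1-e^{-q/w_i})=\pi_jw_j(e^{o/w_j}-1)$. So $o$ is an increasing function of $\pi_i/\pi_j$, and $o\ge h(q)$ whenever $\pi_i\ge\pi_j$. Every directed cycle contains such an arc. While the remaining swaps contain a cycle, execute such an arc. These swaps form the prefix, and Lemma~\ref{lem:acyclic} provides the suffix. The other claims follow from Theorem~\ref{thm:optimal}.
\end{proof}

\subsection{Polynomial Time Algorithm for Power Pools}

In a power pool the output depends on the depth of the pool as well as on its prices. If all tokens on a cycle have been depleted, every swap on the cycle may receive less than its standalone output. We therefore break cycles in a way that keeps the depletion proportional to the size of the swap at hand, however many swaps precede it. Put
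\[w=\min_iw_i,\qquad W=\sum_iw_i,\qquad\kappa=(W/w-1)^2 .\]
For $k$ equal weights, $\kappa=(k-1)^2$.

\begin{theorem}\label{thm:power}
In a power pool with exponent $\alpha\ge1$ and any number of tokens, give a swap $\TX$ of size $q=\sigma w$ the floor
\[g(\TX)=h(q)\exp\bigl(-\alpha^2\sigma(e^{\kappa\sigma}-1)\bigr).\]
Then $\TGSR_g$ is an efficiently computable and verifiable sequencing rule for swaps. The miner has an optimal strategy, and every optimal strategy executes all users and gives each exactly its floor.
\end{theorem}

For a fixed pool, the floor is $h(q)\bigl(1-\alpha^2\kappa\sigma^2+O(\sigma^3)\bigr)$ as $\sigma\to0$. By comparison, the standalone slippage $1-h(q)/q$ is of order $\sigma$. The theorem holds for all sizes, but the floor is weak for large swaps.

Write $\xi_a=x_a/w_a$. The proof uses two lemmas. The first bounds the effect of depletion on one swap.

\begin{lemma}\label{lem:output}
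Let $\Sell(a\to b,q)$, with $q\le\sigma w$, have output $o$ at the state $x$. Put $\rho=\xi_b/\xi_a$ and $m_a=\exp\bigl(-\alpha\sigma(1/\xi_a-1)_+\bigr)$. Then
\[o\ge\min\{\rho,\rho^\alpha\}\,m_a\,h(q).\]
\end{lemma}
\begin{proof}
Regard \eqref{eq:swap} as defining $o$ for all positive $\xi_a,\xi_b,q$. Let $r=1-o/(w_b\xi_b)\in(0,1)$. Differentiating in $\xi_b$ gives $\partial o/\partial\xi_b=w_b(1-r^\alpha)$, so
\[\frac{\partial\ln o}{\partial\ln\xi_b}=\frac{1-r^\alpha}{1-r}\in[1,\alpha].\]
Hence $o\ge\min\{\rho,\rho^\alpha\}\,\tilde o$, where $\tilde o$ is the output with $\xi_b$ replaced by $\xi_a$. Equation \eqref{eq:swap} is preserved when $\xi_a,\xi_b,q,o$ are multiplied by a common factor, so $\tilde o=\xi_ah(q/\xi_a)$. It remains to show that $\tilde o\ge m_ah(q)$.

Let $\eta_a=1+t/w_a\ge1$ and $\eta_b=1-h(t)/w_b\in(0,1]$. Then $h'(t)=(\eta_b/\eta_a)^\alpha\le\eta_b$, and
\[(\ln h')'(t)=-\alpha\Bigl(\frac{h'(t)}{w_b\eta_b}+\frac1{w_a\eta_a}\Bigr)\in\Bigl[-\frac{2\alpha}{w},0\Bigr].\]
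So $h$ is concave, which settles the case $\xi_a\ge1$. Also $h'(s)\le h'(t)e^{2\alpha(t-s)/w}$ for $0\le s\le t$. Integrating over $s$ and writing $\zeta=2\alpha t/w$, we get
\[\frac{th'(t)}{h(t)}\ge\frac{\zeta}{e^\zeta-1}\ge1-\frac\zeta2 .\]
Thus $\ln(h(t)/t)$ has derivative at least $-\alpha/w$. If $\xi_a<1$, integrating from $q$ to $q/\xi_a$ gives $\ln(\tilde o/h(q))\ge-\alpha(q/w)(1/\xi_a-1)\ge\ln m_a$.
\end{proof}

The second lemma bounds the depletion itself.

\begin{lemma}\label{lem:drift}
Starting from $x^0$, execute any number of swaps, each of size at most $q=\sigma w$. Suppose each swap $a\to b$ is executed at a state with $\xi_a\le\max\{1,\xi_b\}$. Then the resulting state satisfies
\[\sum_a(1/\xi_a-1)_+\le e^{\kappa\sigma}-1 .\]
\end{lemma}
\begin{proof}
Let $u_a=\psi_a(x_a)=w_a\int_1^{\xi_a}t^{-\alpha}\,dt$. For a set $S$ of tokens, write $u(S)=\sum_{a\in S}u_a$ and $w(S)=\sum_{a\in S}w_a$. Define
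\[B(\mu)=\frac{q}{w^2}\,\mu\,(2W-2w-\mu).\]
We show by induction that $u(S)\le B(w(S))$ for every $S$ at all times. Initially $u=0$, and $B\ge0$ on $[0,W]$ because $W\ge2w$.

A swap $a\to b$ increases $u(S)$ only if $a\in S$ and $b\notin S$. Fix such a set and let $\mu=w(S)\le W-w$.

\textbf{Case 1:} $\xi_a\le1$ before the swap. Afterwards $u_a\le x_a-w_a\le q$, and $u(S\setminus\{a\})$ is unchanged. So $u(S)\le B(\mu-w_a)+q$. This is at most $B(\mu)$, since
\[B(\mu)-B(\mu-w_a)=\frac{q}{w^2}\,w_a\,(2W-2w-2\mu+w_a)\ge\frac{qw_a^2}{w^2}\ge q .\]

\textbf{Case 2:} $1<\xi_a\le\xi_b$ before the swap. At that time $u_a/w_a\le u_b/w_b$, so
\begin{align*}
(w_a+w_b)\,u(S)&\le w_b\,u(S\setminus\{a\})+w_a\,u(S\cup\{b\})\\
&\le w_bB(\mu-w_a)+w_aB(\mu+w_b)
=(w_a+w_b)\Bigl(B(\mu)-\frac{qw_aw_b}{w^2}\Bigr).
\end{align*}
Thus $u(S)\le B(\mu)-q$ before the swap. Since $\xi_a>1$, the swap increases $u_a$ by at most $q$. This completes the induction.

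Now take $S=\{a:u_a>0\}$. As $\sum_au_a=0$,
\[\sum_a(-u_a)_+=u(S)\le\max_\mu B(\mu)=\kappa q .\]
If $\xi_a<1$, then $-u_a\ge w\ln(1/\xi_a)$ because $\alpha\ge1$. Therefore
\[1+\sum_a(1/\xi_a-1)_+\le\prod_{a:\,\xi_a<1}\frac1{\xi_a}\le e^{\kappa\sigma}.\qedhere\]
\end{proof}

Call a swap $a\to b$ \emph{ready} at the current state if $\xi_a\le\xi_b$ and it would receive at least its standalone output. We will use that
\begin{equation}\label{eq:ready}
\text{a swap $a\to b$ with }\xi_b\ge\max\{1,\xi_a\}\text{ is ready.}
\end{equation}
This follows from Lemma~\ref{lem:covered} if $\xi_a\le1$, and from Lemma~\ref{lem:output} if $\xi_a>1$.

\begin{algorithm}[t]
\caption{A valid ordering in a power pool}\label{alg:power}
\KwIn{The initial state $x^0$ and a set of swaps.}
\KwOut{An ordering that satisfies $\TGSR_g$.}
\BlankLine
Let the set $P$ of postponed swaps be empty.

\For{each swap $\TX=\Sell(i\to j,q)$, in nondecreasing order of $q$}{
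  \While{$\TX$ is unexecuted and the graph of $P$ has a directed path from $j$ to $i$}{
    Choose a simple such path.

    \eIf{some swap on the path is ready}{Execute it and remove it from $P$.\label{line:ready}}{Execute $\TX$.\label{line:forced}}
  }
  \If{$\TX$ is unexecuted}{Add $\TX$ to $P$.}
}
Execute the swaps in $P$ in the order given by Lemma~\ref{lem:acyclic}.\label{line:suffix}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By Theorem~\ref{thm:optimal}, it suffices to show that Algorithm~\ref{alg:power} finds a valid ordering in polynomial time. Each pass through the inner loop executes a swap, so the running time is polynomial. A swap enters $P$ only if it closes no cycle. Hence Lemma~\ref{lem:acyclic} applies on line~\ref{line:suffix}, and we take the swaps executed there as the suffix. A swap executed on line~\ref{line:ready} receives at least its standalone output. It remains to treat line~\ref{line:forced}.

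We first check that every swap in the prefix meets the condition of Lemma~\ref{lem:drift}. This is immediate on line~\ref{line:ready}. Suppose $\TX=\Sell(i\to j,q)$ is executed on line~\ref{line:forced}, and let $j=a_0\to a_1\to\dots\to a_\ell=i$ be the chosen path. No swap on it is ready, so \eqref{eq:ready} gives $\xi_{a_{t+1}}<\max\{1,\xi_{a_t}\}$ for all $t<\ell$. Thus $\max\{1,\xi_{a_t}\}$ is nonincreasing in $t$, and $\xi_i\le\max\{1,\xi_j\}$ as required.

We now bound the output $o$ of this swap. Let $\sigma=q/w$, and define $m_a\le1$ as in Lemma~\ref{lem:output}, at the state just before $\TX$. All swaps executed earlier have size at most $q$. So Lemma~\ref{lem:drift} gives
\[\prod_{t=0}^{\ell}m_{a_t}\ge\exp\bigl(-\alpha\sigma(e^{\kappa\sigma}-1)\bigr).\]
The swaps on the path also have size at most $q$. We must have $\xi_{a_{t+1}}/\xi_{a_t}<1/m_{a_t}$ for each $t<\ell$, since otherwise the swap $a_t\to a_{t+1}$ would be ready by Lemma~\ref{lem:output}. Multiplying along the path gives $\xi_j/\xi_i>\prod_{t<\ell}m_{a_t}$. Applying Lemma~\ref{lem:output} to $\TX$, we conclude that
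\[\frac{o}{h(q)}\ge\Bigl(\prod_{t<\ell}m_{a_t}\Bigr)^{\alpha}m_i\ge\Bigl(\prod_{t\le\ell}m_{a_t}\Bigr)^{\alpha}\ge\exp\bigl(-\alpha^2\sigma(e^{\kappa\sigma}-1)\bigr).\]
So $\TX$ receives at least its floor.
\end{proof}

\subsection{Impossibility without Separability}

With two tokens and a single user, $\GSR$ holds the miner to $\AP(\TX)$ on every strictly convex trading curve~\cite{li}. No constant multiple of this bound holds for all three-token pools.

\begin{theorem}\label{thm:nonsep}
For every $\Lambda\ge1$ there are a three-token pool with a smooth invariant and an initial state with the following property. Under every sequencing rule for swaps, there is a single user's swap $\TX$ from which the miner can earn more than $\Lambda\cdot\AP(\TX)$. In particular, no rule is happy at that state.
\end{theorem}
\begin{proof}
Choose a smooth $\gamma:\R\to\R$ with $\gamma(0)=\gamma'(0)=0$, with $\gamma''$ positive and integrable, and with
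\[\gamma(-2)\ge(\Lambda+2)A,\qquad\text{where }A=\gamma(2)+2\gamma(-1).\]
The last condition can be met by adding to $\gamma''$ a tall bump supported in $(-2,-1)$, which does not change $A$. On the positive orthant let
\[G(x)=\gamma(x_1-x_2)+\gamma(x_2-x_3)+\gamma(x_3-x_1),\qquad F(x)=x_1+x_2+x_3-\varepsilon G(x),\]
and let $x^0=(10,10,10)$. The function $F$ is concave and $\nabla F(x^0)=(1,1,1)$. Since $\gamma'$ is bounded, all partial derivatives of $F$ are $1+O(\varepsilon)$ uniformly. At every state $\Phi=\varepsilon G$, which is positive except at $x^0$. So for small $\varepsilon>0$ this is a pool satisfying our axioms.

Consider $\Sell(1\to2,1)$, $\Sell(2\to3,1)$ and $\Sell(3\to1,1)$. In every ordering, each is executable and has output $1+O(\varepsilon)$. Up to $O(\varepsilon)$, the vector $x-x^0$ is a cyclic shift of $(1,-1,0)$ after one swap, a cyclic shift of $(-1,1,0)$ after two, and zero after three. Up to $O(\varepsilon^2)$, the corresponding values of $\Phi$ are
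\[\varepsilon A,\qquad\varepsilon\bigl(\gamma(-2)+2\gamma(1)\bigr),\qquad0 .\]
Take a valid ordering. Let its second swap be the user's $\TX$, and let the miner own the other two. Then $\AP(\TX)=\varepsilon A+O(\varepsilon^2)$, while \eqref{eq:profit} gives $U\ge\varepsilon(\Lambda+1)A-O(\varepsilon^2)$. For small enough $\varepsilon$ we have $U>\Lambda\cdot\AP(\TX)$ in all six orderings.
\end{proof}

\section{Basket Orders under the Restarting Greedy Sequencing Rule}

In this section the states are the points $(z,C(z))$, where $z$ lists the first $k-1$ reserves and ranges over an open convex set $\Omega$. We assume that the pool is \emph{smooth and strictly curved}: $C$ is three times continuously differentiable and its Hessian is positive definite. Separability is not assumed. The marginal prices in units of token $k$ are $-\nabla C(z)$. The pool has \emph{linear price impact} if these prices are an affine function of $z$, that is, if $C$ is a quadratic polynomial. This allows cross-impact between tokens.

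In these coordinates, $\Phi(z)=C(z)-C(z^0)-\langle\nabla C(z^0),z-z^0\rangle$. The cost of $\Trade(v)$ at $z$ is
\begin{equation}\label{eq:split}
\slip(z,v)+\langle\nabla\Phi(z),v\rangle,\qquad\text{where }\slip(z,v)\coloneqq C(z+v)-C(z)-\langle\nabla C(z),v\rangle .
\end{equation}
The first term is the order's own slippage. The second is due to the price changes made by earlier orders.

\subsection{A Happy Rule When Price Impact Is Linear}

\begin{definition}[Restarting greedy sequencing rule]
A block satisfies $\RGSR$ if it can be produced as follows. Keep a reference state $y$, initially $z^0$. At the current state $z$, a remaining order $\Trade(v)$ is \emph{eligible} if $\langle\nabla C(z),v\rangle\le\langle\nabla C(y),v\rangle$. If orders remain and none is eligible, \emph{restart} by setting $y$ to $z$, which makes them all eligible. Then execute any eligible order.
\end{definition}

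An order is eligible when its marginal price is at least as good as at the reference state. The procedure orders every admissible set in polynomial time, and a block is verified by replaying it. For $k=2$ a restart occurs only when all remaining orders have the same direction, so we again recover $\GSR$.

\begin{lemma}\label{lem:restart}
In a block satisfying $\RGSR$, let $E=\sum\langle\nabla\Phi(z),v\rangle_+$, where the sum is over all orders $\Trade(v)$ and $z$ is the state at which the order is executed. Then $E=0$ or $E<\Pend$.
\end{lemma}
\begin{proof}
Let $y_0=z^0,y_1,\dots,y_m$ be the successive reference states, and let $y_{m+1}$ be the final state. Note that $\nabla\Phi$ and $\nabla C$ differ by a constant. Suppose $\Trade(v)$ is executed at $z$ while the reference is $y_t$. It was ineligible just before each earlier restart, so
\[0=\langle\nabla\Phi(y_0),v\rangle\le\langle\nabla\Phi(y_1),v\rangle\le\dots\le\langle\nabla\Phi(y_t),v\rangle .\]
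It is eligible at $z$, and hence $\langle\nabla\Phi(z),v\rangle_+\le\langle\nabla\Phi(y_t),v\rangle$. The vectors executed under the reference $y_t$ add up to $y_{t+1}-y_t$. By convexity,
\[E\le\sum_{t=0}^m\langle\nabla\Phi(y_t),y_{t+1}-y_t\rangle\le\sum_{t=0}^m\bigl(\Phi(y_{t+1})-\Phi(y_t)\bigr)=\Pend .\]
If $m=0$, the middle sum is zero and $E=0$. If $m\ge1$, then $y_1\ne z^0$. The term $t=0$ is then zero in the middle sum and positive in the last one, so $E<\Pend$.
\end{proof}

\begin{theorem}\label{thm:restart}
Consider basket orders under $\RGSR$ in a smooth, strictly curved pool with any number of tokens. The miner's profit is at most the sum of $\slip(z,v)$ over the executed users' orders, each taken at the state $z$ where it is executed. If price impact is linear, then $\RGSR$ is happy at every initial state and the optimal profit is $M$.
\end{theorem}
\begin{proof}
By \eqref{eq:profit} and \eqref{eq:split}, the profit exceeds the users' total slippage by at most $E-\Pend$. This is nonpositive by Lemma~\ref{lem:restart}.

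If $C$ is quadratic, then $\slip(z,v)$ does not depend on $z$, so it equals $\AP(\Trade(v))$ whenever the latter is finite. Hence $D\le E$, and every valid block is covered. The miner earns $M$ by following each user's $\Trade(v)$ with $\Trade(-v)$. This block is valid with no restart, because every order is eligible at $z^0$ and $\Trade(-v)$ is eligible at $z^0+v$ by convexity. Lemma~\ref{lem:account} completes the proof.
\end{proof}

\subsection{Impossibility When Price Impact Is Not Linear}

\begin{theorem}\label{thm:dichotomy}
Consider basket orders in a smooth, strictly curved pool with $k\ge3$ tokens. A happy rule exists at every initial state if and only if price impact is linear. More precisely, no rule is happy at an initial state where the third derivative of $C$ is nonzero.
\end{theorem}
\begin{proof}
If the third derivative vanishes throughout $\Omega$, then $C$ is quadratic and Theorem~\ref{thm:restart} applies. So it suffices to prove the last statement. Translate coordinates so that $z^0=0$. Let $H$ be the Hessian of $C$ at $0$, and let $T\ne0$ be its third derivative there, a symmetric trilinear form.

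We claim that there are vectors $a,b$ with $a^\top Hb=0$ and $T(a,a,b)>0$. If not, then replacing $b$ by $-b$ shows that $T(a,a,b)=0$ whenever $a^\top Hb=0$. The function $a\mapsto T(a,a,a)$ then has zero derivative along the ellipsoid $a^\top Ha=1$. Since $k-1\ge2$, this ellipsoid is connected, so the function is constant on it. The function is also odd, so it vanishes. By polarization $T=0$, a contradiction.

Taylor's theorem gives $\langle\nabla\Phi(\pm ta),b\rangle=\frac12t^2\,T(a,a,b)+o(t^2)$. After shrinking $a$, we may therefore assume that $\pm2a\in\Omega$ and
\begin{equation}\label{eq:both}
\langle\nabla\Phi(a),b\rangle>0\qquad\text{and}\qquad\langle\nabla\Phi(-a),b\rangle>0 .
\end{equation}
Take two copies of $\Trade(a+\varepsilon b)$ and two copies of $\Trade(-a+\varepsilon b)$. For small $\varepsilon>0$ this set is admissible, and every ordering has $\Pend=\Phi(4\varepsilon b)=O(\varepsilon^2)$.

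\textbf{Case 1:} The first two orders have the same vector $v$. The cost of the second exceeds its arbitragable profit by $\Phi(2v)-2\Phi(v)$. As $\varepsilon\to0$ this tends to $\Phi(\pm2a)-2\Phi(\pm a)$, which is positive by strict convexity.

\textbf{Case 2:} The first two orders differ. The third, with vector $v=\pm a+\varepsilon b$, is then executed at $2\varepsilon b$. Its cost exceeds its arbitragable profit by
\[\Phi(v+2\varepsilon b)-\Phi(2\varepsilon b)-\Phi(v)=2\varepsilon\langle\nabla\Phi(\pm a),b\rangle+O(\varepsilon^2),\]
and the leading coefficient is positive by \eqref{eq:both}.

So for small $\varepsilon$ every ordering has $D>\Pend$, and Theorem~\ref{thm:criterion} shows that no rule is happy.
\end{proof}

Since $D>\Pend$ strictly, the strategy in the proof of Theorem~\ref{thm:criterion} earns more than $M$. For those users, therefore, \emph{no} optimal strategy satisfies everyone. The theorem applies, for instance, at every state of the three-token constant product pool.

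\section{Discussion and Open Problems}\label{sec:discussion}

\noindent\textbf{Exact Guarantees in Balancer Pools.}
Under the rule of Theorem~\ref{thm:power}, an optimal miner does take the small margin between the floor and the standalone output. Neither impossibility theorem covers swaps in a weighted product pool, and we do not know whether a happy rule exists there. By Theorem~\ref{thm:criterion}, this is the question whether every set of swaps has a covered ordering. A better dependence on $W/w$ would also matter when the reserves are very unequal.

\vspace{1.5mm}
\noindent\textbf{Other Pools and Longer Routes.}
Lemmas~\ref{lem:covered} and~\ref{lem:acyclic} use that a swap has two legs, each depending on one reserve. Stable-swap invariants and routes with three or more hops lack this structure. Which floors can be guaranteed for them?

\vspace{1.5mm}
\noindent\textbf{Fees and Stale Prices.}
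All our results assume that there is no fee and that the pool opens at the external prices. With fees, optimal MEV under $\GSR$ is already NP-hard for two tokens~\cite{li}. It would be useful to know which guarantees for users survive in multi-token pools when either assumption is dropped.

\begin{thebibliography}{99}

\bibitem{daian} P.~Daian, S.~Goldfeder, T.~Kell, Y.~Li, X.~Zhao, I.~Bentov, L.~Breidenbach, and A.~Juels, ``Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability,'' in \emph{IEEE Symposium on Security and Privacy}, 2020.

\bibitem{zhou} L.~Zhou, K.~Qin, C.~F. Torres, D.~V. Le, and A.~Gervais, ``High-frequency trading on decentralized on-chain exchanges,'' in \emph{IEEE Symposium on Security and Privacy}, 2021.

\bibitem{fp} M.~V.~X. Ferreira and D.~C. Parkes, ``Credible decentralized exchange design via verifiable sequencing rules,'' in \emph{STOC}, 2023. arXiv:2209.15569.

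\bibitem{li} Y.~Li, M.~Zhang, J.~Li, E.~Chen, X.~Chen, and X.~Deng, ``MEV makes everyone happy under greedy sequencing rule,'' arXiv:2309.12640, 2023.

\bibitem{hanson} R.~Hanson, ``Logarithmic market scoring rules for modular combinatorial information aggregation,'' \emph{Journal of Prediction Markets}, vol.~1, no.~1, 2007.

\bibitem{balancer} F.~Martinelli and N.~Mushegian, ``Balancer: A non-custodial portfolio manager, liquidity provider, and price sensor,'' white paper, 2019.

\bibitem{clvr} R.~McLaughlin, N.~Chemaya, D.~Liu, and D.~Malkhi, ``CLVR ordering of transactions on AMMs,'' arXiv:2408.02634, 2024.

\bibitem{fagin} R.~Fagin and J.~H. Williams, ``A fair carpool scheduling algorithm,'' \emph{IBM Journal of Research and Development}, vol.~27, no.~2, 1983.

\bibitem{ajtai} M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman, and O.~Waarts, ``Fairness in scheduling,'' \emph{Journal of Algorithms}, vol.~29, no.~2, 1998.

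\bibitem{canidio} A.~Canidio and R.~Fritsch, ``Batching trades on automated market makers,'' in \emph{AFT}, 2023.

\bibitem{ramseyer} G.~Ramseyer, M.~Goyal, A.~Goel, and D.~Mazi\`eres, ``Augmenting batch exchanges with constant function market makers,'' in \emph{EC}, 2024.

\bibitem{cws} T-H.~H. Chan, K.~Wu, and E.~Shi, ``Mechanism design for automated market makers,'' in \emph{AFT}, 2025. arXiv:2402.09357.

\bibitem{trilemma} Y.~Li, E.~Shi, and M.~Zhang, ``A trilemma in AMM mechanism design,'' arXiv:2605.27602, 2026.

\bibitem{otter} E.~Shi, M.~Zhang, H.~Chung, and Y.~Li, ``Otter: A provably MEV-resilient automated market maker via surplus redistribution,'' arXiv:2609.03474, 2026.

\end{thebibliography}

\end{document}
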